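# Asymptotically First-Best Pricing against Many Adaptive Buyers with Budget and ROI Constraints

Claude

*Autonomous unpublished manuscript*

Advertisers commonly delegate their bidding to learning algorithms that maximize value under a budget and a return on investment (ROI) constraint. We study a seller who repeatedly faces $n$ such buyers, sees only their bids, and does not know their budgets, ROI targets, value distribution or algorithms. Value profiles are i.i.d. over time. We assume that buyers are adaptive: on every time interval, each nearly meets her constraints and does nearly as well as any fixed bid multiplier, up to a large enough cap, that meets them throughout the interval. We also assume that either values are independent across buyers, or bids are proportional to values with bounded or slowly changing multipliers. In the latter case values may be arbitrarily correlated.

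We give a pricing algorithm, built from truthful auctions, whose revenue per period is within any $\varepsilon>0$ of the first best (the optimal liquid welfare) once the horizon is long enough and the buyers' errors are small enough. Every buyer also comes within $\varepsilon$ per period of her hindsight optimum. Convergence is polynomial for independent values and for slowly changing multipliers. In particular, against dual-based pacing with suitable caps, the seller and all buyers have regret $O(nT^{1-c})$ for an absolute constant $c>0$.

*Key words:* online advertising, pricing, return on investment, liquid welfare, learning in games

## 1. Introduction

An advertiser with a budget and an ROI target will pay at most the smaller of two amounts: her budget, and the value she receives divided by her target. Summing over advertisers and maximizing over allocations gives the optimal liquid welfare. It is also called the *first-best revenue*, because even a fully informed seller cannot earn more.

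Golrezaei et al. (2021) asked how a seller should price when a constrained buyer is herself learning. For a single buyer who adapts to price changes, they showed how to learn the best price in a finite set. Competition changes the problem, because each buyer's environment now consists of other learners. In repeated second-price auctions their bids can cycle (Paes Leme et al. 2024), and it is PPAD-hard to give all of them low regret (Yang et al. 2026). The guarantees we know for such markets reach one half of the optimal liquid welfare (Gaitonde et al. 2023, Lucier et al. 2024), or one half of the first-best revenue when values are public (Liu et al. 2026). This leads to the following question.

*How much of the first-best revenue can an uninformed seller earn from several budget and ROI constrained buyers whose learning algorithms she does not control?*

**Pricing against many adaptive buyers.** We show that she can earn asymptotically all of it. Our buyers maximize value, and their value profiles are i.i.d. over time. They must nearly respect their constraints on every interval, and compete with the fixed multipliers, below a large enough cap, that stay feasible throughout that interval (Definition 2). We need one of three further conditions, and the seller must know which one holds:

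- (A) Values are independent across buyers. Bids are unrestricted.
- (B) Bids are bounded multiples of values. The multipliers may change arbitrarily between periods, and values may be arbitrarily correlated.
- (C) Bids are slowly changing multiples of values. Values may be arbitrarily correlated.

Theorem 1 gives three guarantees at once. Revenue approaches the first best, liquid welfare approaches its optimum, and every buyer approaches the value of the best feasible set of purchases in hindsight. The last guarantee is much stronger than what we assume of the buyers. It is the guarantee that Yang et al. (2026) show to be intractable when the auction is fixed to be second-price. The rates are polynomial in cases (A) and (C), and in case (B) we prove convergence only. Theorem 2 shows that standard dual-based pacing, with suitable caps, is adaptive and satisfies (C) on every sequence of prices.

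The result contrasts with the quasi-linear setting of Braverman et al. (2018). There the seller extracts the full surplus from mean-based learners, but a better no-regret algorithm holds her to the Myerson revenue. Here, with independent values, no adaptive algorithm protects the buyers.

**Auditing and settling.** Given the model primitives, one can construct a weighted VCG auction that has a nearly first-best equilibrium, in which buyer $i$ bids $k_i$ times her value. The difficulty is to make learners play it. A buyer's regret guarantee says nothing about $k_i$ unless $k_i$ is feasible for her. Its feasibility depends on whether the other buyers have already converged, so the argument is circular.

Our seller breaks the circle by keeping an account for an imaginary bidder who has buyer $i$'s values and always uses $k_i$. She cannot see these values, but she can estimate the account from bids. After each block of auctions she makes individual offers that bring its ROI balance back to nearly zero. The multiplier $k_i$ then stays feasible and almost tight whatever the other buyers do, which forces every adaptive buyer to bid like her imaginary counterpart. As a result few corrective offers are needed, and they cost little.

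Appendix A discusses further related work and the sources of the ideas we use.

## 2. Preliminaries

**Notation.** Write $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{x,0\}$, and set $\infty\cdot0=0$. An interval is a set of consecutive periods. Lipschitz constants refer to the $\ell_1$ norm. We drop the buyer's index when only one buyer is involved.

**Model.** There are $n$ buyers and $T$ periods. The value profiles $v_t\in[0,1]^n$ are i.i.d. with law $F$, and $\bar v_i=\mathbb E_F[v_i]$. The winners in a period must form a set in a known downward-closed family $\mathcal X$ that contains all singletons. Selling one item per period is a special case.

In period $t$, buyer $i$ sees $v_{i,t}$ and bids $b_{i,t}\ge0$. The seller sets a price $d_{i,t}\in[0,\infty]$ using past bids, her own coins, and the current bids of the *other* buyers. The outcome is $z_{i,t}=\mathbb I\{b_{i,t}>d_{i,t}\}$, and the buyer pays $d_{i,t}z_{i,t}$. Thus each period is a truthful auction with no fees or rebates. An offer to one buyer *alone* means that all other prices are infinite.

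Let $\mathcal F_t$ be generated by the buyers' random seeds and by all values and seller coins up to period $t$. Write $\mathbb E_{t-1}$ for expectation given $\mathcal F_{t-1}$. The bid $b_{i,t}$ may be any function of $\mathcal F_{t-1}$ and $v_{i,t}$. In particular, buyers may share their histories and their randomness.

**Buyers' constraints and regret.** As in the pricing problem of Golrezaei et al. (2021), buyers maximize value. Buyer $i$ has a target ROI $\gamma_i\ge1$ and a budget rate $\rho_i\in(0,1]$. Because $F$ is unknown to the seller, we may divide each buyer's values by her target and assume $\gamma_i=1$. Her hindsight optimum is

$$
\mathrm{OPT}_i=\max_{z\in[0,1]^T}\Big\{\sum_t v_{i,t}z_t:\ \sum_t(v_{i,t}-d_{i,t})z_t\ge0,\ \ \sum_t d_{i,t}z_t\le\rho_iT\Big\},
$$

and her regret is $\mathrm{Reg}_i=\mathrm{OPT}_i-\sum_tv_{i,t}z_{i,t}$.

**Seller's regret.** Let $x$ range over rules that map a value profile to a lottery over $\mathcal X$, with winning probabilities $x_i(v)$. Define

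$$
\mathrm{FB}=\sup_x\sum_i\min\{\rho_i,\mathbb E_F[v_ix_i(v)]\},\qquad
\mathrm{Reg}_{\rm sell}=T\cdot\mathrm{FB}-\sum_{i,t}d_{i,t}z_{i,t}.
$$

If the buyers' constraints hold in expectation, no mechanism earns more than $T\cdot\mathrm{FB}$ in expectation. To see this, take $x(v)=\frac1T\sum_t\mathbb E[z_t\mid v_t=v]$.

## 3. Adaptive Buyers and Paced Multipliers

A constrained buyer cannot match her hindsight optimum against arbitrary prices (Balseiro and Gur 2019). We therefore ask for much less.

**Definition 1 (Paced outcomes).** A sequence $(z_t)$ is *$\Delta$-paced* on an interval $I$ if every subinterval $J\subseteq I$ satisfies

$$
\sum_{t\in J}(v_t-d_t)z_t\ge-\Delta\qquad\text{and}\qquad\sum_{t\in J}d_tz_t\le\rho|J|+\Delta .
$$

We call the first sum the *ROI balance* and the second the *spend*. For a multiplier $k$, let $z^k_t=\mathbb I\{kv_t>d_t\}$ be the outcome of bidding $kv_t$ against the realized price.

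**Definition 2 ($(K,\delta)$-adaptive buyers).** Say that $k$ is *paced on $I$* if $(z_t^k)$ is $(\delta^{-1}\log T)$-paced on $I$. A buyer is *$(K,\delta)$-adaptive* in a run of the market if

1. her own outcomes are $\delta T$-paced on $[T]$, and
2. $\sum_{t\in I}v_tz_t\ge\sum_{t\in I}v_tz^k_t-\delta T$ for every interval $I$ and every $k\in[0,K]$ that is paced on $I$.

This plays the role of the $\xi$-adaptivity of Golrezaei et al. (2021), but it does not require prices to stay fixed or the buyer to converge. The benchmark is weak. The buyer may err by $\delta T$, whereas a multiplier is disqualified by a single violation of logarithmic size.

**Assumption 1.** One of the following holds, and the seller knows which.

- **(A)** $F$ is a product distribution.
- **(B)** $b_{i,t}=\kappa_{i,t}v_{i,t}$ for all $i,t$, where $\kappa_{i,t}\in[0,K]$ is $\mathcal F_{t-1}$-measurable.
- **(C)** $b_{i,t}=\kappa_{i,t}v_{i,t}$ for all $i,t$, where $\kappa_{i,t}>0$ is $\mathcal F_{t-1}$-measurable and $|\log(\kappa_{i,t+1}/\kappa_{i,t})|\le\delta/\log T$.

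The bids in (B) and (C) have the threshold-based form studied by Golrezaei et al. (2021). The next lemma is our main tool for controlling an adaptive buyer.

**Lemma 1 (Comparison with a paced multiplier).** *Suppose a buyer is $(K,\delta)$-adaptive and $k\in[1,K]$ is paced on $I$. Let $\ell_t=(kv_t-d_t)(z^k_t-z_t)$, which is nonnegative. Then*

$$
\text{(i)}\ \ \sum_{t\in I}d_tz_t\ge\sum_{t\in I}d_tz^k_t-k\delta T,\qquad
\text{(ii)}\ \ \sum_{t\in I}\ell_t\le\sum_{t\in I}(v_t-d_t)z^k_t+k\delta T .
$$

The proof is in Appendix B.1. By (ii), a paced multiplier with a small ROI balance leaves the buyer little room to make different decisions from it.

## 4. A Dual Problem and a Nearly First-Best Auction

Fix an accuracy $\varepsilon\in(0,1)$ and put $\sigma=1/\lceil15n/\varepsilon\rceil$. From now on, $O^*(x)$ denotes a quantity of absolute value at most $\sigma^{-c}x$ for some absolute constant $c$. Note that $n=O^*(1)$.

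This section describes the auction that the seller wants the buyers to play. It involves a subset of *active* buyers. All vectors are indexed by this subset, and the remaining buyers face infinite prices.

Given weights $m_j\in[0,1]$ and reports $u_j\in[0,1]$, draw independent $\xi_j$ uniformly from $[0,\sigma]$ and form the scores $e_j=m_ju_j-\xi_j$. Let

$$
W_m(u)=\mathbb E_\xi\max_{X\in\mathcal X}\sum_{j\in X}e_j,\qquad
h_i=\max_{X\not\ni i}\sum_{j\in X}e_j-\max_{X\ni i}\sum_{j\in X\setminus\{i\}}e_j\ \ge0 .
$$

**Definition 3 (Target auction).** Thresholds are drawn as follows.

- With probability $1-\sigma$, set $\tau_i=(\xi_i+h_i)/m_i$ for all $i$, where $\tau_i=\infty$ if $m_i=0$.
- For each $i$, with probability $\sigma/(2n)$, give $\tau_i=0$ to buyer $i$ alone (a *gift*).
- For each $i$, with probability $\sigma/(2n)$, give a uniform $\tau_i\in[0,1]$ to buyer $i$ alone (a *test*).

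With any remaining probability nothing is sold. Given *reference multipliers* $k_i$, the reports are $u_i=\min\{b_i/k_i,1\}$. The price is $d_i=k_i\tau_i$ if $\tau_i<1$, and $d_i=\infty$ otherwise.

Buyer $i$ wins exactly when $u_i>\tau_i$, and $\tau_i$ does not depend on $u_i$. In the first branch, a winner belongs to every set of maximum score, so the winners form a set in $\mathcal X$. For a single item, this branch is a weighted second-price auction with small random perturbations.

Define $a_i(u)=u_i\,\mathbb P(u_i>\tau_i)$ and $\theta_i(u)=\mathbb E[\tau_i\mathbb I\{u_i>\tau_i\}]$. If buyer $i$ has value $u_i$ and uses $k_i$, her expected spend and ROI balance against the reports $u_{-i}$ are

$$
p_i(u)=k_i\theta_i(u),\qquad s_i(u)=a_i(u)-p_i(u).
$$

**Proposition 1 (Full extraction by the reference multipliers).** *The functions $W_m$, $a_i$ and $\theta_i$ are $O^*(1)$-Lipschitz in $(m,u)$. Moreover, let $\hat F$ be a distribution of value profiles whose coordinate means are at least $\sigma$, and let $\hat\rho_i\ge2\sigma$. Choose weights $m_i\in[0,1]$ that minimize the convex function*

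$$
D(m)=\sum_i(1-m_i)(\hat\rho_i-\sigma)+\mathbb E_{\hat F}W_m,
$$

*and set $k_i=\mathbb E_{\hat F}a_i/\mathbb E_{\hat F}\theta_i$. Then $1+\sigma^4\le k_i\le\sigma^{-4}$, $D(m)\le n$, and*

$$
\mathbb E_{\hat F}s_i=0,\qquad \mathbb E_{\hat F}p_i\le\hat\rho_i,\qquad\sum_i\mathbb E_{\hat F}p_i\ge(1-\sigma)D(m).
$$

The proof is in Appendix B.2. The function $D$ is a smoothed dual of the first-best problem. Every buyer's ROI constraint is tight, including those buyers who spend their budgets. In the bell-shaped revenue curve of Golrezaei et al. (2021), this corresponds to the highest price on the budget-binding plateau. That price collects the budget while leaving the most supply for the other buyers.

## 5. Pricing against Many ROI and Budget Constrained Buyers

The algorithm has an exploration phase and an exploitation phase. Its parameters are fixed in the following order. Let $\nu=2\sigma^{-4}$. Put $\beta=\sigma^3$ in cases (A) and (C), and $\beta=\sigma^{\nu+1}/(\nu+1)$ in case (B). Then set

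$$
\zeta=\sigma^{c_1}\beta^2,\quad
\chi=\frac{\sigma^{c_2}\beta\zeta}{M},\quad
\delta=\chi^4,\quad T_0=\chi^{-10},\quad
E=\lceil\chi T\rceil,\quad L=\lceil\chi^{-2}\log T\rceil. \tag{1}
$$

Here $M=\sigma^{-4}$ in cases (A) and (C). In case (B), $M$ depends only on $(n,\varepsilon,K)$ and is specified in Section 5.2. The absolute constants $c_1,c_2$ are sufficiently large, and no constant hidden in $O^*$ depends on them. We assume $K\ge\sigma^{-4}$ and $T\ge T_0$.

A run is *good* if every buyer is $(K,\delta)$-adaptive and the concentration bounds described at the start of Appendix C hold. Those bounds hold with probability at least $1-1/T$.

### 5.1. Learning Budgets and Values

**Budgets.** For each buyer $i$ and each price in $\{\sigma,2\sigma,\dots,1\}$, the seller posts that price to $i$ alone for $E$ consecutive periods. Let $\hat\rho_i$ be the largest average payment among these episodes, minus $\sigma$. Buyer $i$ is active if $\hat\rho_i\ge2\sigma$.

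**Values.** In each of the next $E$ periods, the seller selects at most one active buyer, each with probability $\sigma$, and offers her a uniform price in $[0,2]$. Against this price, the multiplier $2$ has expected ROI balance zero at every value, so an adaptive buyer must bid about twice her value. The seller records $w_{i,t}=\min\{b_{i,t}/2,1\}$ for all active $i$. Let $\hat F$ be the empirical distribution of the vectors $w_t$, and let $\bar w_i$ be its means.

**Lemma 2 (Exploration).** *In a good run the following hold.*

1. *$\min\{\rho_i,\bar v_i\}-5\sigma\le\hat\rho_i\le\min\{\rho_i,\bar v_i\}$ for every $i$.*
2. *$\mathbb E_{\hat F}g-\mathbb E_Fg=O^*(\chi)$ whenever $g$ is $W_m$, $a_i$ or $\theta_i$, for any $m$ and with any subset of its arguments frozen at arbitrary values. If $g$ is a monomial with exponents at most $Q\le T$, the difference is $O^*(Q\chi)$.*

*In particular, $\bar w_i\ge\sigma$ for every active buyer.*

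### 5.2. Auditing and Settling the Reference Multipliers

The seller now builds the target auction from $\hat F$ and $\hat\rho$ by Proposition 1. Given the values and bids of period $t$, the multiplier $k_i$ has expected ROI balance $s_i(v_{i,t},u_{-i,t})$ and expected spend $p_i(v_{i,t},u_{-i,t})$. Both involve the unobserved $v_{i,t}$.

**Audits.** For $g\in\{s_i,p_i\}$, the seller computes an estimate $\hat g_t$ of $g(v_{i,t},u_{-i,t})$.

In case (A), let $\hat g_t=\mathbb E_{w\sim\hat F}\,g(w_i,u_{-i,t})$.

In case (B), write $g(v_i,u_{-i})$ as a function of $(v_i,b_{-i})$, where $v_i\in[0,1]$ and each $b_j\in[0,K]$. Approximate it uniformly within $\zeta/2$ by its Bernstein polynomial $\sum_{r,q}\phi_{r,q}v_i^rb_{-i}^q$ of degree $Q$ in each variable, where $q$ is a multi-index. Let

$$
\hat g_t=\sum_{r,q}\phi_{r,q}R_{r,q}\,b_{-i,t}^q,\qquad
R_{r,q}=\frac{\mathbb E_{\hat F}[w_i^rw_{-i}^q]}{\mathbb E_{\hat F}[w_{-i}^q]}\in[0,1],
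$$

with $0/0=0$. The unknown multipliers factor out of every monomial, so the same ratios $R_{r,q}$ work whatever those multipliers are. The approximated function is bounded by $\sigma^{-4}$ and is $O^*(1)$-Lipschitz, and the $\phi_{r,q}$ are fixed linear combinations of its values. We can therefore choose $Q$, and a number $M\ge\max\{\sigma^{-4},Q,QK^{nQ}\sum|\phi_{r,q}|\}$, depending only on $(n,\varepsilon,K)$.

In case (C), let $\hat\kappa_{j,t}$ be the average of buyer $j$'s previous $L$ bids divided by $\bar w_j$. Put $\tilde v_{j,t}=\min\{b_{j,t}/\hat\kappa_{j,t},1\}$, or $0$ if $\hat\kappa_{j,t}=0$. Let $\hat g_t=g(\tilde v_{i,t},u_{-i,t})$.

**Corrective offers.** The seller has two offers for buyer $i$ alone, with nominal effects $f_i^+$ and $f_i^-$ on the ROI balance of $k_i$. Thresholds are turned into prices as in Definition 3. The *up offer* is a gift, and $f_i^+=\bar w_i$. The *down offer* depends on the case.

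- In cases (A) and (C), draw $\tau_i$ as in the target auction, but cancel the offer if the draw is a gift. In place of $u_{-i}$, use $w_{-i}$ for a fresh $w\sim\hat F$ in case (A), and $\tilde v_{-i,t}$ in case (C). Let $f_i^-=-\sigma\bar w_i/(2n)$.
- In case (B), draw $\tau_i$ with distribution function $y^\nu$ on $[0,1]$. Let $f_i^-=-\frac{(k_i-1)\nu-1}{\nu+1}\,\mathbb E_{\hat F}[w_i^{\nu+1}]$.

**Lemma 3 (Accuracy of audits and offers).** *The estimates satisfy $|\hat g_t|\le M$. In a good run, every period of the target auction satisfies*

$$
\big|\mathbb E_{t-1}[\hat g_t-g(v_{i,t},u_{-i,t})]\big|\le\zeta/2+O^*(M\chi).
$$

*Moreover, $f_i^+\ge\beta$ and $f_i^-\le-\beta$. Given $\mathcal F_{t-1}$, the expected ROI balance of $k_i$ in an up or down offer is $f_i^\pm+O^*(\chi)$.*

---

**Algorithm 1** Explore, Audit and Settle

1. **[Exploration]** Compute $\hat\rho$, the active set and $\hat F$ as in Section 5.1. Stop selling if no buyer is active or if some active buyer has $\bar w_i<\sigma$.
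2. Compute $m$ and $k$ by Proposition 1.
3. **[Exploitation]** Repeat the following block until period $T$.
   - *Auction.* Run the target auction for $L$ periods. Let $\hat S_i$ and $\hat P_i$ be the sums of $\hat s_{i,t}$ and $\hat p_{i,t}$ over these periods.
   - *Settle ROI.* For each active $i$ in turn, choose $f_i\in\{f_i^+,f_i^-\}$ with the sign of $2\zeta L-\hat S_i$. Make the corresponding offer $N_i=\lfloor(2\zeta L-\hat S_i)/f_i\rfloor$ times.
   - *Settle budgets.* Sell nothing until the length of the block is at least $\max_i(\hat P_i+\zeta L+\sigma^{-4}N_i)/\hat\rho_i$.

---

For a given block, let $S_i$ and $P_i$ be the realized ROI balance and spend of the multiplier $k_i$ over its $L$ auction periods.

**Lemma 4 (Settlement).** *In a good run, every $k_i$ is paced on the exploitation phase, and its total ROI balance there is at most $5\zeta T$. Every block has length $O^*(L/\beta)$, and a complete block has length*

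$$
L+O^*\Big(\frac1\beta\sum_i\big(|S_i|+(P_i-\hat\rho_iL)_++\zeta L\big)\Big). \tag{2}
$$

Lemmas 2–4 are proved in Appendices C.1–C.3. The proof of Lemma 4 uses nothing about the bids in the exploitation phase beyond Assumption 1. This is what removes the circularity described in the introduction.

### 5.3. Regret Analysis of the Pricing Algorithm

**Theorem 1 (First-best revenue from adaptive buyers).** *Let $\varepsilon\in(0,1)$ and $K\ge(16n/\varepsilon)^4$. Let $\delta$ and $T_0$, which depend only on $(n,\varepsilon,K)$ and the case of Assumption 1, be given by (1). Suppose that Assumption 1 holds, $T\ge T_0$, and the seller runs Algorithm 1. With probability at least $1-1/T$, if every buyer is $(K,\delta)$-adaptive in the run, then*

1. *$\mathrm{Reg}_{\rm sell}\le\varepsilon T$;*
2. *the liquid welfare $\sum_i\min\{\rho_iT,\sum_tv_{i,t}z_{i,t}\}$ is at least $(\mathrm{FB}-\varepsilon)T$;*
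3. *$\mathrm{Reg}_i\le\varepsilon T$ for every buyer $i$.*

*In cases (A) and (C), $1/\delta$ and $T_0$ are at most $(2n/\varepsilon)^{C}$ for an absolute constant $C$.*

The proof is in Appendix C.4. The theorem needs no density, finite support, revenue gap or uniqueness of equilibrium, and the buyers may all use different algorithms.

To show that the hypotheses are met by a standard bidder, consider the Pacing benchmark of Golrezaei et al. (2021) with its multiplier capped. *Capped Pacing* starts from $\mu_1=\lambda_1=0$, uses the step size $\eta=T^{-1/2}$, and bids $\kappa_tv_t$, where

$$
\kappa_t=\min\Big\{K,\frac{1+\mu_t}{\mu_t+\lambda_t}\Big\},\qquad
\begin{aligned}
\mu_{t+1}&=\Pi_{[0,3/\delta]}\big(\mu_t+\eta(d_t-v_t)z_t\big),\\
\lambda_{t+1}&=\Pi_{[0,9/\delta^2]}\big(\lambda_t+\eta(d_tz_t-\rho)\big),
\end{aligned}
$$

and $\Pi$ denotes projection.

**Theorem 2 (Capped Pacing is adaptive).** *There is an absolute constant $C'$ with the following property. If $K\ge1$, $\delta\in(0,1)$ and $T\ge(C'K/\delta)^{20}$, then on every sequence of values and prices, Capped Pacing is $(K,\delta)$-adaptive and its bids satisfy (B) and (C).*

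**Corollary 1 (Polynomial regret on both sides).** *There is an absolute constant $c>0$ such that the following holds for every $F$ and every $T$ larger than a fixed polynomial in $n$. If all buyers run Capped Pacing with $K=1/\delta=T^{1/50}$, then Algorithm 1 for case (C), run with $\varepsilon=2nT^{-c}$, ensures with probability at least $1-1/T$ that*

$$
\mathrm{Reg}_{\rm sell}\le2nT^{1-c}\qquad\text{and}\qquad\mathrm{Reg}_i\le2nT^{1-c}\ \text{ for all }i .
$$

Both are proved in Appendix C.5. The corollary is consistent with the hardness result of Yang et al. (2026), because our seller changes the auction.

**Remark 1.** The cap $K$ must grow as $\varepsilon\to0$. Take one buyer with $\rho=1$ and $\mathbb P(v>y)=\min\{1,a/y\}$ for $y<1$, where $a=e^{-2K}$. Then $\mathrm{FB}=(1+2K)a$, while a buyer who never bids above $Kv$ pays at most $Ka$ per period in expectation.

**Remark 2.** We have not optimized the exponents, and the bound on $T_0$ in case (B) is not polynomial. We leave open the case of correlated values with unrestricted bids. The theorem concerns learners, and makes no claim about buyers who give up adaptivity in order to influence future prices.

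# Appendices

Appendix A reviews further literature. Appendices B and C contain the proofs for Sections 3–5, and Appendix D records the concentration bound they use.

## A. Extended Literature Review

**First-best revenue from value maximizers.** Balseiro et al. (2021a) show that, with a known prior and no budgets, the first best is attainable when either values or ROI targets are private. Our target auction follows their idea of rescaling payments until ROI constraints bind. Deng and Zhang (2021) obtain $\tilde O(T^{2/3})$ regret against the first best for one ROI constrained buyer with an unknown prior.

With budgets and public values, Liu et al. (2026) give a truthful market-clearing mechanism that earns a tight half of the first best, together with learning dynamics that converge to it. Caragiannis et al. (2026) prove the same ratio for first-price pacing equilibria, and show that charging a single unit price per good cannot do better. Our prices are personalized.

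**Efficiency of autobidding.** The factor of one half for equilibria of truthful auctions is due to Aggarwal et al. (2019). Boosts and reserves improve it when the seller has information about values (Deng et al. 2021, Balseiro et al. 2021b). Without budgets, first-price auctions are efficient if buyers are restricted to proportional bids (Deng et al. 2021), although such bids are not optimal there. These results concern equilibria, whereas ours concerns learning dynamics. Lemma 1(ii) is a Lagrangian argument related to the observation of Yang et al. (2026) that variance in the multiplier causes regret.

**Selling to and steering learners.** Cai et al. (2023) extend the full extraction result of Braverman et al. (2018) to several mean-based buyers. Zhang et al. (2024) steer unconstrained no-regret learners to a chosen equilibrium with vanishing payments. Our corrective offers have a similar purpose, but they involve no transfers to buyers, and they act on the feasibility of a benchmark that the seller cannot observe. Linking periods to protect a truthful agent from the others' reports appears in Jackson and Sonnenschein (2007) and Escobar and Toikka (2013).

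**Learning under long-term constraints.** Benchmarks that must be feasible on every window appear in Liakopoulos et al. (2019). Dual-based bidding under ROI constraints is analyzed by Feng et al. (2023) and, through interval regret, by Castiglioni et al. (2024). Our proof of Theorem 2 adapts the frame-by-frame drift argument of Neely (2010).

## B. Proofs for Sections 3 and 4

### B.1. Proof of Lemma 1

We have $\ell_t\ge0$ because $z^k_t$ maximizes $(kv_t-d_t)z$ over $z\in\{0,1\}$. With all sums taken over $I$,

$$
\begin{aligned}
0\le\sum\ell_t&=k\sum v_t(z^k_t-z_t)-\sum d_t(z^k_t-z_t)\\
&=(k-1)\sum v_t(z^k_t-z_t)+\sum(v_t-d_t)z^k_t-\sum(v_t-d_t)z_t .
\end{aligned}
$$

Adaptivity gives $\sum v_t(z^k_t-z_t)\le\delta T$ and $\sum(v_t-d_t)z_t\ge-\delta T$. The first line yields (i) and the second yields (ii). ∎

### B.2. Proof of Proposition 1

Let $y_i(u)=\mathbb P(\xi_i<m_iu_i-h_i)$ be the winning probability in the first branch. As a function of any $e_j$, the quantity $h_i$ is a difference of two nondecreasing 1-Lipschitz functions, so it is 1-Lipschitz. Since $\xi_i$ is independent of $h_i$ and has density $1/\sigma$, the function $y_i$ is $(1/\sigma)$-Lipschitz in each product $m_ju_j$. Integration by parts gives

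$$
\begin{aligned}
a_i(u)&=(1-\sigma)u_iy_i(u)+\frac{\sigma}{2n}(u_i+u_i^2),\\
\theta_i(u)&=(1-\sigma)\Big(u_iy_i(u)-\int_0^{u_i}y_i(x,u_{-i})\,dx\Big)+\frac{\sigma}{4n}u_i^2 .
\end{aligned}\tag{3}
$$

The Lipschitz claims for $a_i$ and $\theta_i$ follow, and the claim for $W_m$ is immediate.

By (3) and Jensen's inequality, both $\mathbb E_{\hat F}\theta_i$ and $\mathbb E_{\hat F}(a_i-\theta_i)$ are at least $\sigma^3/(4n)\ge\sigma^4$. Since $\theta_i\le a_i\le1$, we get $1+\sigma^4\le k_i\le\sigma^{-4}$. The identity $\mathbb E_{\hat F}s_i=0$ holds by the choice of $k_i$.

Let $V_i=\mathbb E_{u\sim\hat F}[u_iy_i(u)]$. The set of maximum score is almost surely unique, so $D$ is differentiable and $\partial_iD=V_i-(\hat\rho_i-\sigma)$. At the minimizer, $m_i>0$ implies $V_i\le\hat\rho_i-\sigma$. The same bound holds when $m_i=0$, because then $V_i=0$. Hence

$$
\mathbb E_{\hat F}p_i=\mathbb E_{\hat F}a_i\le V_i+\sigma\le\hat\rho_i .
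$$

Similarly, $m_i<1$ implies $V_i\ge\hat\rho_i-\sigma$. Also $\mathbb E_{\hat F}W_m\le\sum_im_iV_i$, since $\xi\ge0$. Therefore $D(m)\le\sum_iV_i\le n$. Finally, (3) gives $\mathbb E_{\hat F}p_i\ge(1-\sigma)V_i$, and summing over $i$ completes the proof. ∎

## C. Proofs for Section 5

Since $\log T\le\sqrt T\le\chi^5T$, the parameters in (1) satisfy

$$
\frac{\delta T}{E}\le\chi^3,\qquad\frac{\log T}{E}\le\chi^4,\qquad\sqrt{L\log T}\le\chi L,\qquad L\le2\chi^3T. \tag{4}
$$

We apply Lemma 5 of Appendix D to $O^*(1)\le T$ sequences, conditioning either on $\mathcal F_{t-1}$ or on $(\mathcal F_{t-1},v_t)$. Each sequence is bounded in every run and is set to zero in periods where it is not defined. The type of each period is $\mathcal F_{t-1}$-measurable. Lemma 5 covers all intervals at once, so it applies to blocks with random endpoints.

Appendix C.1 uses one further bound, which fails with probability at most $T^{-2}$. These are the concentration bounds in the definition of a good run, and together they fail with probability at most $1/T$. In Appendices C.1–C.4 we fix a good run and argue pathwise.

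### C.1. Proof of Lemma 2

**Part 1.** Fix a buyer and let $r=\min\{\rho,\bar v\}$. Her outcomes are $\delta T$-paced, so her average payment in any episode is at most $r+4\sqrt{\log T/E}+\delta T/E\le r+\sigma$. Thus $\hat\rho\le r$.

The lower bound is trivial if $r\le4\sigma$, so suppose $r>4\sigma$. Let $\pi=\mathbb P(v>\sigma)$ and $A=\mathbb E[v\,\mathbb I\{v>\sigma\}]$, so that $\pi\ge A\ge r-\sigma$. Let $d$ be the largest grid price with $d\pi\le r-2\sigma$. Such a price exists and is less than $1$, so $d\pi>r-3\sigma$.

In the episode with price $d$, the multiplier $k=d/\sigma\in[1,1/\sigma]$ buys exactly when $v>\sigma$. Its expected ROI balance per period is $A-d\pi\ge\sigma$, and its expected spend is at most $\rho-2\sigma$. By Lemma 5 it is paced on the episode. By Lemma 1(i), the buyer's average payment is at least

$$
d\pi-4\sqrt{\log T/E}-\frac{\delta T}{\sigma E}\ge r-4\sigma .
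$$

Hence $\hat\rho\ge r-5\sigma$.

**Part 2.** By Part 1, an active buyer has $\rho\ge2\sigma$ and $\bar v\ge2\sigma$. Consider $k=2-\chi^2$ during the value episode. Given $v_t$, its expected ROI balance is

$$
\frac\sigma2\int_0^{kv_t}(v_t-x)\,dx=\frac{\sigma k\chi^2v_t^2}{4}.
$$

The mean of this quantity lies in $[\sigma^3\chi^2,\chi^2]$. The expected spend is at most $\sigma\le\rho-\sigma$. By Lemma 5, the outcomes of $k$ are $O^*(\chi^{-2}\log T)$-paced, so $k$ is paced on the episode. A similar integral gives

$$
\mathbb E[\ell_t\mid\mathcal F_{t-1},v_t]=\frac\sigma4\big(\min\{b_t,2\}-kv_t\big)^2=\sigma\Big(w_t-\frac{kv_t}2\Big)^2 .
$$

Lemma 1(ii), Lemma 5 and (4) now imply

$$
\sigma\sum_t\Big(w_t-\frac{kv_t}2\Big)^2\le\chi^2E+2\delta T+O\big(\sqrt{E\log T}\big)=O(\chi^2E).
$$

Apply Cauchy–Schwarz, use $|kv_t/2-v_t|\le\chi^2$, and sum over the active buyers. This gives

$$
\frac1E\sum_t\|w_t-v_t\|_1=O^*(\chi). \tag{5}
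$$

Let $F_E$ be the empirical distribution of the true values in this episode. These values are i.i.d. given the active set. Restrict $m$ and the frozen arguments to a grid of mesh $1/T$. Together with the monomials with exponents at most $T$, this leaves $T^{O(n)}$ functions, each bounded by $n$.

By Hoeffding's inequality, with probability at least $1-T^{-2}$ all of them satisfy $\mathbb E_{F_E}g-\mathbb E_Fg=O^*(\sqrt{\log T/E})=O^*(\chi)$. The Lipschitz bounds of Proposition 1 extend this to parameters off the grid. By (5), passing from $F_E$ to $\hat F$ changes each expectation by $O^*(\chi)$ times the Lipschitz constant of $g$. For a monomial, that constant is at most $Q$. ∎

### C.2. Proof of Lemma 3

The bound $|\hat g_t|\le M$ follows from the choice of $M$. The functions $s_i$ and $p_i$ are combinations of $a_i$ and $\theta_i$ with $O^*(1)$ coefficients. They are therefore $O^*(1)$-Lipschitz, and Lemma 2 applies to them. In particular, $\mathbb E_Fs_i=O^*(\chi)$.

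In all three cases, the up offer has expected balance $\bar v_i=f_i^++O^*(\chi)$, and $f_i^+\ge\sigma\ge\beta$.

**Case (A).** Given $\mathcal F_{t-1}$, the reports $u_{-i,t}$ depend only on $v_{-i,t}$, which is independent of $v_{i,t}$. Condition on these reports and apply Lemma 2 with them frozen. The bias of $\hat g_t$ is then $O^*(\chi)$.

Cancelling the gift lowers the expected balance by $\sigma\bar v_i/(2n)$. The down offer therefore has expected balance

$$
\mathbb E_{v\sim F}\,\mathbb E_{w\sim\hat F}\,s_i(v_i,w_{-i})-\frac{\sigma\bar v_i}{2n}.
$$

By Lemma 2 with $v_i$ frozen, and then by independence, the first term is $\mathbb E_Fs_i+O^*(\chi)=O^*(\chi)$. So the balance is $f_i^-+O^*(\chi)$, and $f_i^-\le-\sigma^2/(2n)\le-\beta$.

**Case (B).** The multipliers are $\mathcal F_{t-1}$-measurable, so

$$
\mathbb E_{t-1}\big[(v_{i,t}^r-R_{r,q})\,b_{-i,t}^q\big]=\kappa_{-i,t}^q\ \mathbb E_F\big[(v_i^r-R_{r,q})\,v_{-i}^q\big].
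$$

The last expectation vanishes when $F$ is replaced by $\hat F$. By Lemma 2 and $R_{r,q}\in[0,1]$, it is thus $O^*(Q\chi)$. Multiply by $\phi_{r,q}$, use $\kappa_{-i,t}^q\le K^{nQ}$, and sum. The conditional mean of $\hat g_t$ is then within $O^*(M\chi)$ of that of the polynomial, and the polynomial is within $\zeta/2$ of $g$.

At value $v$, the down offer has expected balance

$$
\int_0^v(v-k_iy)\,\nu y^{\nu-1}dy=-\frac{(k_i-1)\nu-1}{\nu+1}\,v^{\nu+1}.
$$

Since $\nu=O^*(1)$, Lemma 2 shows that its mean is $f_i^-+O^*(\chi)$. We have $(k_i-1)\nu\ge2$, and $\mathbb E_{\hat F}[w_i^{\nu+1}]\ge\sigma^{\nu+1}$ by Jensen's inequality. Hence $f_i^-\le-\beta$.

**Case (C).** Over the previous $L$ periods, $\log\kappa_j$ moves by at most $L\delta/\log T\le2\chi^2$. By Lemma 5, the average of buyer $j$'s values over those periods is $\bar v_j+O(\chi)$. Also $\bar w_j=\bar v_j+O^*(\chi)$ and $\bar v_j\ge2\sigma$. Therefore the $\mathcal F_{t-1}$-measurable ratio $\hat\kappa_{j,t}/\kappa_{j,t}$ equals $1+O^*(\chi)$.

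It follows that $\|\tilde v_t-v_t\|_1=O^*(\chi)$ for every realization of $v_t$. By the Lipschitz property, the bias of $\hat g_t$ is $O^*(\chi)$. For the same reason, the down offer has expected balance $\mathbb E_Fs_i-\sigma\bar v_i/(2n)+O^*(\chi)=f_i^-+O^*(\chi)$. The bound $f_i^-\le-\beta$ is as in case (A). ∎

### C.3. Proof of Lemma 4

Consider a block whose $L$ auction periods have been completed. By Lemmas 3 and 5, (4), and the choice of $\chi$,

$$
|\hat S_i-S_i|,\ |\hat P_i-P_i|\ \le\ \zeta L/2+O^*(M\chi L)\ \le\ \zeta L. \tag{6}
$$

Hence $N_i\le(|S_i|+3\zeta L)/\beta$ and $\hat P_i\le\hat\rho_iL+(P_i-\hat\rho_iL)_++\zeta L$. Substituting these bounds into the two settlement steps, and using $\hat\rho_i\ge2\sigma$, gives (2).

Finite prices in the exploitation phase are at most $\sigma^{-4}$, so $|S_i|$ and $P_i$ are $O^*(L)$. Thus every $N_i$ and every block length is $O^*(L/\beta)$. This includes a last block that is cut short by the horizon.

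Now suppose the block is complete. By Lemmas 3 and 5, the ROI balance of $k_i$ over its $N_i$ corrective offers is

$$
N_if_i+O^*\big(\chi N_i+\sqrt{N_i\log T}\big)=2\zeta L-\hat S_i+O^*(\chi L/\beta).
$$

The rounding error, which is at most $|f_i|\le\sigma^{-4}$, has been absorbed into the last term. That term is at most $\zeta L$ in absolute value. Adding $S_i$ and using (6), we find that

$$
\text{the ROI balance of }k_i\text{ over a complete block lies in }[0,\,4\zeta L]. \tag{7}
$$

The spend of $k_i$ over the block is at most $P_i+\sigma^{-4}N_i\le\hat P_i+\zeta L+\sigma^{-4}N_i$. By the budget settlement step and $\hat\rho_i\le\rho_i$, this is at most $\rho_i$ times the length of the block.

Every interval of the exploitation phase consists of complete blocks and at most two partial blocks. So the outcomes of $k_i$ are $\Delta$-paced with

$$
\Delta=O^*(L/\beta)=O^*\Big(\frac{\log T}{\beta\chi^2}\Big)\le\frac{\log T}{\delta}.
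$$

There are at most $T/L$ complete blocks. By (7) and (4), the total ROI balance is at most $4\zeta T+O^*(L/\beta)\le5\zeta T$. ∎

### C.4. Proof of Theorem 1

Note that $K\ge(16n/\varepsilon)^4\ge\sigma^{-4}$. Exploration lasts at most $(n/\sigma+1)E=O^*(\chi T)$ periods. Let $I$ be the exploitation phase.

An inactive buyer faces infinite prices on $I$, so her regret is $O^*(\chi T)\le\varepsilon T$. By Lemma 2 she also has $\min\{\rho_i,\bar v_i\}\le7\sigma$. If no buyer is active, then $\mathrm{FB}\le7n\sigma\le\varepsilon$ and we are done. Otherwise we proceed in five steps.

**Step 1. Bids approach the reference bids.** By Lemma 4 and Lemma 1(ii) with $k=k_i$,

$$
\sum_{t\in I}\ell_{i,t}\le5\zeta T+\sigma^{-4}\delta T\le6\zeta T .
$$

Each term lies in $[0,\sigma^{-4}]$. In an auction period, the test branch alone gives

$$
\mathbb E[\ell_{i,t}\mid\mathcal F_{t-1},v_t]\ge\frac{\sigma}{2n}\cdot\frac{k_i(u_{i,t}-v_{i,t})^2}{2}.
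$$

By Lemma 5, the sum of $(u_{i,t}-v_{i,t})^2$ over all auction periods is $O^*(\zeta T+\sqrt{T\log T})=O^*(\zeta T)$. For a block $B$, let $\Gamma_B$ be the sum of $\|u_t-v_t\|_1$ over its auction periods. Cauchy–Schwarz gives

$$
\sum_B\Gamma_B=O^*(\sqrt\zeta\,T). \tag{8}
$$

**Step 2. Settlement takes few periods.** Fix a complete block $B$, and let the sums below run over its auction periods. Apply in turn Lemma 5 to the seller's coins, the Lipschitz property of $s_i$, and Lemmas 5 and 2 to the values:

$$
\begin{aligned}
S_i&=\sum_ts_i(v_{i,t},u_{-i,t})+O^*(\chi L)\\
&=\sum_ts_i(v_t)+O^*(\Gamma_B+\chi L)\\
&=L\,\mathbb E_{\hat F}s_i+O^*(\Gamma_B+\chi L).
\end{aligned}
$$

The same argument gives

$$
P_i=L\,\mathbb E_{\hat F}p_i+O^*(\Gamma_B+\chi L). \tag{9}
$$

By Proposition 1, both $|S_i|$ and $(P_i-\hat\rho_iL)_+$ are $O^*(\Gamma_B+\chi L)$. By (2), the block has length $L+O^*((\Gamma_B+\zeta L)/\beta)$.

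Let $H$ be the number of complete blocks. Sum their lengths using (8), and add the exploration phase and the last partial block. For $c_1$ large enough,

$$
T-HL=O^*(\sqrt\zeta\,T/\beta)\le\sigma T. \tag{10}
$$

**Step 3. The dual value bounds the first best.** For any allocation rule $x$ and any active buyer $i$, Lemma 2 gives

$$
\min\{\rho_i,\mathbb E_F[v_ix_i]\}\le(1-m_i)(\hat\rho_i+5\sigma)+m_i\,\mathbb E_F[v_ix_i].
$$

Each inactive buyer contributes at most $7\sigma$. Since $\xi_j\le\sigma$, the active buyers satisfy $\sum_im_iv_ix_i(v)\le W_m(v)+n\sigma$. Lemma 2 also gives $\mathbb E_FW_m\le\mathbb E_{\hat F}W_m+\sigma$. Summing over all buyers,

$$
\mathrm{FB}\le D(m)+9n\sigma. \tag{11}
$$

**Step 4. Revenue and liquid welfare.** Payments are nonnegative. By Lemma 1(i), followed by (8) and (9), the revenue is at least

$$
\sum_i\Big(\sum_{B\text{ complete}}P_i-\sigma^{-4}\delta T\Big)\ \ge\ HL\sum_i\mathbb E_{\hat F}p_i-\sigma T .
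$$

By (10) and Proposition 1, this is at least $\big((1-\sigma)^2D(m)-\sigma\big)T$. Using $D(m)\le n$ and (11), the revenue is at least $(\mathrm{FB}-12n\sigma)T$. This proves the first claim.

Each buyer pays at most $\min\{\rho_iT,\sum_tv_{i,t}z_{i,t}\}+\delta T$. So the liquid welfare is at least $(\mathrm{FB}-13n\sigma)T$, which proves the second claim.

**Step 5. Buyers' regret.** Fix an active buyer with reference multiplier $k$. Let $z'\in[0,1]^T$ be any sequence with nonnegative total ROI balance. Then

$$
\begin{aligned}
(k-1)\sum_{t\in[T]}v_tz'_t&\le\sum_{t\in[T]}(kv_t-d_t)z'_t\le\sum_{t\in[T]}(kv_t-d_t)z^k_t\\
&\le O^*(\chi T)+(k-1)\sum_{t\in I}v_tz^k_t+5\zeta T .
\end{aligned}
$$

The last inequality bounds the exploration periods by their number and applies Lemma 4 on $I$. Divide by $k-1\ge\sigma^4$ and apply adaptivity on $I$. This gives $\mathrm{Reg}_i\le\delta T+O^*(\zeta T)\le\varepsilon T$.

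Finally, in cases (A) and (C), the parameters $\beta$, $\zeta$, $M$ and $\chi$ are fixed powers of $\sigma$. This gives the polynomial bounds on $1/\delta$ and $T_0$. ∎

### C.5. Proofs of Theorem 2 and Corollary 1

Write $y_t=(\mu_t,\lambda_t)$ and $g_t=((d_t-v_t)z_t,\ d_tz_t-\rho)$. For $k\le K$, define $g_t^k$ in the same way from $z^k_t$. All coordinates of $g_t$ and $g^k_t$ lie in $[-K,K]$, and $\eta K\le1$.

**Constraints.** The upper projection can act on $\mu$ only when $\mu_t\ge2/\delta$. In that case $\kappa_t\le1+\delta/2$, so the first coordinate of $g_t$ is at most $\delta/2$. It can act on $\lambda$ only when $\lambda_t\ge8/\delta^2$. In that case $\kappa_t\le\delta/2$, so the second coordinate is at most $\delta/2$.

Hence, coordinatewise, $g_t\le(y_{t+1}-y_t)/\eta+\delta/2$ in every period. On any interval, each constraint is therefore violated by at most $9\sqrt T/\delta^2+\delta T/2\le\delta T$.

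**Regret.** For every $k\le K$,

$$
\big((1+\mu_t)v_t-(\mu_t+\lambda_t)d_t\big)(z_t-z^k_t)\ge0 .
$$

Indeed, if $z_t=1$, the first factor is nonnegative. If $z_t=0$ and $z^k_t=1$, then $\kappa_t<k\le K$, so the cap is inactive and the first factor is nonpositive. Summing over an interval $I$ on which $k$ is paced gives

$$
\sum_{t\in I}v_t(z^k_t-z_t)\le\sum_{t\in I}\langle y_t,g^k_t\rangle-\sum_{t\in I}\langle y_t,g_t\rangle .
$$

The projection does not increase the Euclidean norm, so $\|y_{t+1}\|^2\le\|y_t\|^2+2\eta\langle y_t,g_t\rangle+2\eta^2K^2$. Since $\|y_t\|^2\le90\delta^{-4}$, telescoping yields

$$
-\sum_{t\in I}\langle y_t,g_t\rangle\le(45\delta^{-4}+K^2)\sqrt T .
$$

For the other sum, cut $I$ into $O(T^{3/4})$ pieces of length at most $\lceil T^{1/4}\rceil$. Within a piece, $y_t$ moves by $O(KT^{-1/4})$. Replacing $y_t$ by its initial value therefore changes the piece's sum by $O(K^2)$. After this replacement the sum is at most $12\delta^{-3}\log T$, because $k$ is paced, $y_t\ge0$ and $\|y_t\|_1\le12\delta^{-2}$. The regret is thus

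$$
O\big((\delta^{-3}\log T+K^2)\,T^{3/4}+\delta^{-4}\sqrt T\big)\le\delta T
$$

when $C'$ is large enough.

**Multipliers.** Condition (B) is immediate. For (C), write

$$
\log\kappa_t=\log(1+\mu_t)-\log\max\{(1+\mu_t)/K,\ \mu_t+\lambda_t\}.
$$

The maximum is at least $1/K$ and changes by at most $2\eta K$ per period. So $|\log(\kappa_{t+1}/\kappa_t)|\le3\eta K^2\le\delta/\log T$. This proves Theorem 2.

For Corollary 1, the hypothesis of Theorem 2 holds with $K=1/\delta=T^{1/50}$ once $T$ exceeds an absolute constant. Adaptivity and condition (C) are preserved when $\delta$ increases. Take $c=1/(50\max\{C,5\})$ and $\varepsilon=2nT^{-c}$, which is less than $1$ when $T>(2n)^{1/c}$. For large $T$, both $(2n/\varepsilon)^C$ and $(16n/\varepsilon)^4$ are at most $T^{1/50}$, so Theorem 1 applies in case (C). ∎

## D. Supplementary Lemma

**Lemma 5.** *Let $X_1,\dots,X_T$ be adapted to a filtration $(\mathcal G_t)$, with $|X_t|\le B$. With probability at least $1-2T^{-6}$, every interval $J$ satisfies*

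$$
\Big|\sum_{t\in J}\big(X_t-\mathbb E[X_t\mid\mathcal G_{t-1}]\big)\Big|\le4B\sqrt{|J|\log T}.
$$

*On this event, if the conditional means are at least $g>0$ throughout $J$, then $\sum_{t\in J}X_t\ge-4B^2\log T/g$.*

*Proof.* By the Azuma–Hoeffding inequality, the bound fails on a given interval with probability at most $2T^{-8}$, and there are at most $T^2$ intervals. The second claim follows from $gx-4B\sqrt{x\log T}\ge-4B^2\log T/g$ for all $x\ge0$. ∎

## References

Aggarwal G, Badanidiyuru A, Mehta A (2019) Autobidding with constraints. *WINE*.

Balseiro S, Deng Y, Mao J, Mirrokni V, Zuo S (2021a) The landscape of auto-bidding auctions: Value versus utility maximization. *EC*.

Balseiro S, Deng Y, Mao J, Mirrokni V, Zuo S (2021b) Robust auction design in the auto-bidding world. *NeurIPS*. arXiv:2111.02468.

Balseiro S, Gur Y (2019) Learning in repeated auctions with budgets: Regret minimization and equilibrium. *Management Science* 65(9).

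Braverman M, Mao J, Schneider J, Weinberg SM (2018) Selling to a no-regret buyer. *EC*. arXiv:1711.09176.

Cai L, Weinberg SM, Wildenhain E, Zhang S (2023) Selling to multiple no-regret buyers. *WINE*. arXiv:2307.04175.

Caragiannis I, Ipsen AB, Skoulakis S (2026) Revenue guarantees in autobidding platforms. arXiv:2602.14815.

Castiglioni M, Celli A, Kroer C (2024) Online learning under budget and ROI constraints via weak adaptivity. *ICML*. arXiv:2302.01203.

Deng Y, Mao J, Mirrokni V, Zuo S (2021) Towards efficient auctions in an auto-bidding world. *WWW*. arXiv:2103.13356.

Deng Y, Zhang H (2021) Prior-independent dynamic auctions for a value-maximizing buyer. *NeurIPS*.

Escobar J, Toikka J (2013) Efficiency in games with Markovian private information. *Econometrica* 81(5).

Feng Z, Padmanabhan S, Wang D (2023) Online bidding algorithms for return-on-spend constrained advertisers. *WWW*.

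Gaitonde J, Li Y, Light B, Lucier B, Slivkins A (2023) Budget pacing in repeated auctions: Regret and efficiency without convergence. *ITCS*. arXiv:2205.08674.

Golrezaei N, Jaillet P, Liang JCN, Mirrokni V (2021) Bidding and pricing in budget and ROI constrained markets. arXiv:2107.07725. Revised as *Learning to price against a budget and ROI constrained buyer*.

Jackson M, Sonnenschein H (2007) Overcoming incentive constraints by linking decisions. *Econometrica* 75(1).

Liakopoulos N, Destounis A, Paschos G, Spyropoulos T, Mertikopoulos P (2019) Cautious regret minimization: Online optimization with long-term budget constraints. *ICML*.

Liu X, Shen W, Wang Z (2026) Mechanism design via market clearing-prices for value maximizers under budget and RoS constraints. arXiv:2602.19085.

Lucier B, Pattathil S, Slivkins A, Zhang M (2024) Autobidders with budget and ROI constraints: Efficiency, regret, and pacing dynamics. *COLT*. arXiv:2301.13306.

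Neely MJ (2010) Universal scheduling for networks with arbitrary traffic, channels, and mobility. *CDC*.

Paes Leme R, Piliouras G, Schneider J, Spendlove K, Zuo S (2024) Complex dynamics in autobidding systems. *EC*.

Yang Z, Kumar R, Kroer C (2026) Impossibility of no-regret in multi-agent bidding. arXiv:2610.36666.

Zhang BH, Farina G, Anagnostides I, et al. (2024) Steering no-regret learners to a desired equilibrium. *EC*. arXiv:2306.05221.
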